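# An Exact Condition for Learning Stable Cooperation in the Iterated Prisoner's Dilemma with Paid Incentives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun, Pieroth, Schmid, Wirsing and Belzner study two gradient learners who pay each other incentives in the iterated Prisoner's Dilemma. They show that agents who start in identical states converge to mutual cooperation exactly when the policy learning rate is large enough, and they leave unequal initial states open. We settle this question for their model, in which both agents have the same payoffs and learning rates. Cooperation emerges from every initial state if and only if their condition holds and the incentive learning rate lies below an explicit, possibly infinite, threshold. If their condition holds but the threshold is reached, there is a cycle of alternating exploitation. Strictly above the threshold, this cycle attracts an open set of initial states. If their condition fails, we bound the long-run rate of defection from below for every initial state and show that no rest point is asymptotically stable.**

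***Index Terms*—Prisoner's Dilemma, Peer Incentives, Gradient Learning, Global Convergence**

## I. Introduction

Autonomous agents that share roads, markets or computing resources often face social dilemmas, and independent learning can lead them to outcomes that harm everyone [1]. One remedy is to let agents reward each other. Such a mechanism should work wherever the agents start, because separately trained agents will rarely meet with the same parameters.

Yang et al. [2] let agents learn incentives by gradient ascent and proved convergence to cooperation in one particular Prisoner's Dilemma (PD). Sun et al. [3] made the agents pay for these incentives and allowed general payoffs $T>R>P>S$ in the iterated PD (IPD). Their model has a policy learning rate $\alpha$, an incentive learning rate $\beta$ and a discount factor $\gamma$. Their main theorem assumes that both agents have the same initial policy and the same initial incentives. It states that they then converge to mutual cooperation if and only if

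$$\frac{\alpha}{1-\gamma}(R-S)\ge 1. \tag{1}$$

Under this assumption and (1), the incentive for cooperation never decreases, and the proof rests on that fact. With unequal initial states, an agent may cut its payments to a more cooperative opponent, so the argument no longer applies. This case is posed as further work in [3].

We solve it for the same update rules, with payoffs and learning rates common to both agents. Our contributions are as follows:

- Cooperation emerges from **every** initial state if and only if (1) holds and $\alpha\beta/(1-\gamma)^2<\lambda^*$, where $\lambda^*\in(1,\infty]$ is given in closed form. If in addition (1) is strict, cooperation becomes exact within a time that is bounded independently of the initial state.
- If (1) holds and the second condition fails, there is an orbit of period two on which the agents exploit each other in turn. The theorem of [3] therefore does not extend unchanged to unequal initial states.
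- If (1) fails, we strengthen non-convergence to an explicit lower bound on the long-run rate of defection. We also show that no rest point is then asymptotically stable, which addresses a second question of [3].

Section II reviews earlier work. Section III states the model and proves the main theorem. Section IV gives numerical examples, and Section V concludes.

## II. Related Work

Reward transfers between learners appear in action markets [4], in gifting [5] and in learned incentive functions [2]. More recently, Altmann et al. [6] proposed an exchange of reward differences that makes cooperation dominant in the general PD. They note that this does not guarantee convergence of the learning dynamics. Kolumbus et al. [7] analyze equilibria of a game in which players choose payment policies for no-regret learners. Those policies stay fixed during learning.

The closest result, and to our knowledge the strongest for the model considered here, is Theorem 2 of Sun et al. [3]. We take from that paper the model, Lemma 1, and the monotonicity idea used in the easy case of our theorem. It also announces, without proof, finite-time convergence in its symmetric setting when (1) is strict.

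Our proof examines extremal states in the limit set of an orbit. This is a standard technique for difference equations [8], [9]. The conclusion resembles Coppel's theorem that all orbits of a continuous map of a compact interval converge if there is no cycle of period two [10]. That theorem does not apply to our four-dimensional system, and we do not use it.

## III. Iterated Prisoner's Dilemma with Arbitrary Initial States

Two cooperators receive $R$ each, and two defectors receive $P$ each. A defector facing a cooperator receives $T$, and the cooperator receives $S$. We assume $T>R>P>S$. The usual further condition $2R>T+S$ is not needed in the proofs, but all our examples satisfy it.

Fix $\alpha,\beta>0$ and $\gamma\in[0,1)$, and put

$$a=\frac{\alpha}{1-\gamma},\qquad b=\frac{\beta}{1-\gamma},\qquad \lambda=ab.$$

We use the scaled payoff differences

$$A=a(T-P),\quad B=a(R-S),\quad c=a(P-S),\quad d=a(T-R),$$

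$$M=a(T-S)=A+c=B+d,\qquad k=B-A=c-d,\qquad e=B-1.$$

Then $0<d<A$ and $0<c<B$, and (1) reads $B\ge1$. Let $f(x)=A+kx$, so that $f(0)=A$ and $f(1)=B$. We write $\Gamma_I$ for the projection onto an interval $I$, and $j$ for the opponent of agent $i\in\{1,2\}$.

**Definition 1** ([3], equations (8)–(17)). *In the IPD with paid incentives, agent $i$ cooperates with probability $\theta^i_t\in[0,1]$. It offers its opponent $\eta^i_{C,t}\in[0,T-S]$ for cooperating and $\eta^i_{D,t}\in[0,T-S]$ for defecting. The updates are*

$$
\begin{aligned}
\theta^i_{t+1}&=\Gamma_{[0,1]}\big(\theta^i_t+k\theta^j_t-c+a(\eta^j_{C,t}-\eta^j_{D,t})\big),\\
\eta^i_{C,t+1}&=\Gamma_{[0,T-S]}\big(\eta^i_{C,t}+b\,[f(\theta^i_{t+1})-\theta^j_{t+1}]\big),\\
\eta^i_{D,t+1}&=\Gamma_{[0,T-S]}\big(\eta^i_{D,t}+b\,[\theta^j_{t+1}-1-f(\theta^i_{t+1})]\big).
\end{aligned}
$$

The incentive updates of [3] treat $\theta^j_{t+1}$ as constant when differentiating the payment term. We adopt them unchanged as the definition of the model.

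**Lemma 1** ([3], Lemma 1). *Both incentives for defection are zero from a time that is bounded independently of the initial state.*

*Proof.* Before projection, each decreases by at least $b\min\{A,B\}>0$ per step. □

From now on we set these incentives to zero. Write

$$x_i=\theta^i,\qquad y_i=1-x_i,\qquad z_i=M-a\eta^j_C\in[0,M].$$

We call $z_i$ the *shortfall* of agent $i$, since it measures how far the offer to $i$ lies below the maximum. Let

$$m_i=x_i-f(x_j)=ky_j-y_i-e.$$

A prime denotes the next state, and a superscript minus denotes the previous one. The dynamics become the continuous map $F$ on $[0,1]^2\times[0,M]^2$ given by

$$x_i'=\Gamma_{[0,1]}\big(x_i+f(x_j)-z_i\big),\qquad z_i'=\Gamma_{[0,M]}\big(z_i+\lambda m_i'\big). \tag{2}$$

Equivalently, the policy update is

$$y_i'=\Gamma_{[0,1]}\big(y_i+ky_j-B+z_i\big). \tag{3}$$

We will often use that a positive projected value is at most the value before projection.

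**Definition 2.** *For $B\ge1$, let*

$$
p^*=\begin{cases}1,& c\ge1,\\[2pt] \dfrac{d}{1-k},& c<1,\end{cases}
\qquad\qquad
\lambda^*=\begin{cases}\dfrac{B+(1-k)p^*}{kp^*-e},& kp^*>e,\\[6pt] \infty,& kp^*\le e.\end{cases}
$$

Since $k+d=c$, we have $p^*\in(0,1]$ and

$$p^*=\min\{1,\,kp^*+d\}. \tag{4}$$

If $A\ge1$ and $B\ge1$, then $k\le e$ and $e\ge0$, so $\lambda^*=\infty$. The difficult case is

$$A<1\le B, \tag{5}$$

which we assume up to and including Lemma 4. Under (5), we have $k>0$, $e\ge0$, and $f(x)\ge x$ on $[0,1]$, with strict inequality for $x<1$. Define

$$s=x_1+x_2,\qquad Y=y_1+y_2=2-s,\qquad Z=z_1+z_2,$$

$$g=-(m_1+m_2)=2e+(1-k)Y=AY+es,$$

$$\sigma=f(x_1)+f(x_2)-Z=2A+ks-Z=2B-kY-Z.$$

Three facts follow directly from (2) and (3):

- **(F1)** If $z_1',z_2'>0$, then $Z'\le Z-\lambda g'$. Otherwise $Z'\le M$. In particular, the inequality $Z\le M$ is preserved.
- **(F2)** If $y_1',y_2'>0$, then $Y'\le Y-\sigma$. Otherwise $Y'\le1$.
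- **(F3)** If $Y'=0$, then $z_i'\le z_i\le B$ for both agents, and $Y$ remains zero forever.

Call an orbit *failing* if $Y_t>0$ for all $t\ge1$. By (F3), every other orbit reaches permanent mutual cooperation in finite time.

Let $\Omega$ be the set of limit points of a failing orbit. By compactness and continuity, $\Omega$ is nonempty and compact, and $F(\Omega)=\Omega$. Thus every state in $\Omega$ has a predecessor in $\Omega$, and we always choose predecessors there. The next two lemmas locate $\Omega$.

**Lemma 2.** *Assume (5). A failing orbit eventually satisfies $Z\le M$, and $Y>0$ on its limit set $\Omega$.*

*Proof.* We first show that no $\omega\in\Omega$ has both $Y=0$ and $\min\{z_1,z_2\}<B$. By (F3), such a state has $z_1,z_2\le B$.

If both shortfalls are below $B$, then all states near $\omega$ are mapped to $Y=0$, so the orbit is not failing. If $e>0$, the same argument applies to $F(\omega)$, whose shortfalls are both below $B$.

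Up to relabeling, the remaining case is $e=0$ and $z_1=1>z_2$. Then $\omega$ is a fixed point, so the orbit spends arbitrarily long stretches in any neighborhood of it. In a small enough neighborhood, every step gives $y_2'=0$, $y_1'<1$ and $0<z_1'<M$. After the first step of such a stretch, $v_t=y_{1,t}$ is positive because the orbit is failing. Hence

$$v_{t+1}=v_t+z_{1,t}-1,\qquad z_{1,t+1}=z_{1,t}-\lambda v_{t+1}.$$

The positive ratios $r_t=v_{t+1}/v_t$ therefore satisfy

$$r_{t+1}=2-\lambda-1/r_t\le\min\{2,r_t\}-\lambda.$$

This is impossible on arbitrarily long stretches, which proves the claim.

Now suppose that $Z_t>M$ for all $t$. Both shortfalls are then always positive, so (F1) gives $\sum_t g_t<\infty$. Hence $\sum_tY_t<\infty$ and $e=0$. Since $|m_i|\le(1+k)Y$, the shortfalls converge. By (F3) and the claim, their limit is $(1,1)$.

As $Z_t$ is nonincreasing, $Z_t\ge2$ and thus $\sigma_t\le0$. For large $t$, the upper projection in (3) is inactive, so $Y_{t+1}\ge Y_t-\sigma_t\ge Y_t>0$. This contradicts $Y_t\to0$.

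Therefore $Z\le M$ eventually. Since $M=B+d<2B$, every state of $\Omega$ has $\min\{z_1,z_2\}<B$, and the claim gives $Y>0$. □

Let $Z^*=\max_\Omega Z\le M$. Since $g>0$ on $\Omega$, (F1) implies:

- **(F4)** A state of $\Omega$ with $Z=Z^*$ has shortfalls $(Z^*,0)$ or $(0,Z^*)$.

We next rule out persistent oscillation at low levels of cooperation, for every value of $\lambda$.

**Lemma 3.** *Assume (5). Then $Y\le1$ on the limit set $\Omega$ of a failing orbit.*

*Proof.* Whenever $Z\le M$,

$$\sigma\ge(A-d)+k(1-Y). \tag{6}$$

Put $\varepsilon=(A-d)/(1+k)>0$. Once $Z\le M$, (F2) and (6) show that $Y\le1+\varepsilon$ implies $Y'\le1$. If the lemma fails, we therefore have $Y\ge1+\varepsilon$ throughout $\Omega$, so

$$s^*:=\max_\Omega s<1.$$

We first show that

$$Z^*\le\max\{1,\lambda\}\,f(s^*). \tag{7}$$

We may assume $Z^*>0$. By (F4), after relabeling there is a step in $\Omega$ with $z_1'=Z^*$. Then $Z^*\le z_1+\lambda m_1'$ and $z_1\le Z^*$, so $m_1'\ge0$. Thus $1>x_1'\ge A+m_1'>0$, and the projection defining $x_1'$ is inactive. It follows that

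$$z_1=x_1+f(x_2)-x_1'\le f(x_1)+f(x_2)-A-m_1'\le f(s^*)-m_1'.$$

Hence $Z^*\le f(s^*)+(\lambda-1)m_1'$. Since $0\le m_1'\le s^*\le f(s^*)$, this proves (7).

Now take a state of $\Omega$ with $s=s^*$. Both of its shortfalls are positive, since $z_i=0$ would give $x_i'=\min\{1,x_i+f(x_j)\}>s^*$. Also $\sigma\le0$, since (F2) gives $s^*\ge s'\ge s^*+\sigma$.

*a) Case 1: $x_1,x_2>0$.* Neither policy was projected in the preceding step, so $\sigma^-=s-s^-\ge0$. By (F1), $Z<Z^-$. Hence

$$\sigma=\sigma^-+k(s-s^-)+(Z^--Z)>0,$$

a contradiction.

*b) Case 2: one policy is zero, say $x_1=0$ and $x_2=s^*$.* From $\sigma\le0$ we get $Z^*\ge A+f(s^*)>f(s^*)$. From $0<z_1\le z_1^--\lambda f(s^*)$ we get $Z^*>\lambda f(s^*)$. Together these contradict (7). □

The central step shows that a failing orbit of any kind forces $\lambda$ to be large.

**Lemma 4.** *Assume (5). If a failing orbit exists, then $\lambda\ge\lambda^*$.*

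*Proof.* Define the increasing affine function $H(p)=\lambda(kp-e)$, and let $D=Z^*-B\le d$. We will find a number $q$ with

$$0<q\le1,\qquad q\le kq+D,\qquad Z^*\le H(q). \tag{8}$$

To see that this suffices, note that (8) gives $(1-k)q\le d$, and hence $q\le p^*$. It also gives $B+(1-k)q\le Z^*\le H(q)$. This means $\lambda\rho(q)\ge1$, where

$$\rho(p)=\frac{kp-e}{B+(1-k)p}. \tag{9}$$

On $[0,1]$ the denominator equals $p+f(1-p)>0$, and the derivative of $\rho$ has numerator $k+e>0$. Thus $\lambda\rho(p^*)\ge1$, which is $\lambda\ge\lambda^*$.

By Lemmas 2 and 3, $0<Y\le1$ and $Z\le M$ on $\Omega$. Call a state *two-sided* if $y_1,y_2>0$, and *one-sided* otherwise. The following hold on $\Omega$:

- **(F5)** $y_i'\le z_i$. Indeed, $y_i+ky_j-B=y_i-f(x_j)\le y_i-x_j=Y-1\le0$.
- **(F6)** A two-sided state satisfies $Y\le Y^--\sigma^-\le Y^--(A-d)$, by (F2) and (6). Both shortfalls of its predecessor are positive, by (F5).
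- **(F7)** If $y_i=0$, then $z_i\ge\min\{M,H(Y)\}$. Indeed, $\lambda m_i=H(Y)$ and $z_i^-\ge0$.

*a) Case 1: no step in $\Omega$ has $Z<Z'=Z^*$.* Let $\Omega^*$ be the compact set of states of $\Omega$ with $Z=Z^*$. In this case, every step in $\Omega$ that ends in $\Omega^*$ also starts there.

Take such a step, labeled by (F4) so that $z=(0,Z^*)$. By (F5), $y_1'=0$ and $0<y_2'\le Z^*$. Then $m_2'<0$, so $z_2'<Z^*$, and (F4) forces $z'=(Z^*,0)$. Consequently,

$$Z^*\le\lambda m_1'=H(Y').$$

We have also shown that, at every state of $\Omega^*$, the agent with positive shortfall has $y_i=0$. Applied to the start of the step, this gives $y_2=0$. Hence $Y'\le kY+D$ by (3).

Choose the step so that its endpoint maximizes $Y$ on $\Omega^*$. Then $q=Y'$ satisfies (8).

*b) Case 2: some step in $\Omega$ has $Z<Z'=Z^*$.* Call its start the *current state*, and label the agents so that $z'=(Z^*,0)$. Then

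$$Z^*\le z_1+\lambda m_1'\le z_1+H(y_2'). \tag{10}$$

Since $Z<Z^*$, this and (F5) give $H(y_2')>z_2\ge y_2'$. On $[0,1]$ we have $H(p)\le\lambda(k-e)p=\lambda(1-A)p$. Hence $y_2'>0$ and $\lambda(1-A)>1$. In particular,

$$z_2>0,\qquad\lambda>1,\qquad\lambda k>1.$$

Set $q=y_2'+z_1>0$. By (10), $H(q)=H(y_2')+\lambda kz_1\ge Z^*$. By (3),

$$q\le y_2+ky_1+Z-B. \tag{11}$$

Starting at the current state, follow predecessors until a one-sided state is met, possibly the current state itself. By (F6), $Y$ grows by at least $A-d$ at each of these backward steps, so the process stops. Let $\bar Y$ be the value of $Y$ where it stops. Then $Y\le\bar Y$. If the current state is two-sided, then also $Y^-\le\bar Y$.

At the stopping state, both shortfalls are strictly below $Z^*$. If it is the current state, this follows from $Z<Z^*$. Otherwise both are positive by (F6), and their sum is at most $Z^*$. Since $Z^*\le M$, (F7) now gives $H(\bar Y)<Z^*\le H(q)$, so $\bar Y<q$.

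To obtain (8), it is therefore enough to prove

$$q\le1\qquad\text{and}\qquad q\le k\bar Y+D. \tag{12}$$

Suppose first that $z_1>0$. By (F1) and $\lambda>1$, we have $Z\le Z^*-g$. Thus (11) gives

$$q\le y_2+ky_1+D-AY-es.$$

Since $1-k\le A$, we have $y_2+ky_1\le kY+AY$, and hence $q\le kY+D$. Since $k\le1+e$ and $y_1\le1\le s$, we also have $y_2+ky_1\le Y+es$. Hence $q\le(1-A)Y+d<1$. This proves (12).

Suppose now that $z_1=0$. Then $q=y_2'\le1$ and $Z=z_2$. Three possibilities cover the remaining inequality.

1. If $k\ge1$ or $y_2=0$, then (11) gives $q\le kY+D$.
2. If $y_1=0$, then $z_2\le z_2^--\lambda(y_2+e)\le Z^*-y_2$, and (11) gives $q\le D$.
3. Otherwise $k<1$ and the current state is two-sided. By (F6), both shortfalls of its predecessor are positive. Applying (F1) to the step into that predecessor gives $Z^-\le M-g^-\le M-(1-k)Y^-$. Using (F6), $B-d>k$ and $Y^-\le1$, we obtain
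$$Y\le(1+k)Y^--2B+Z^-\le2kY^--(B-d)\le kY^-\le k\bar Y.$$
Then (11) gives $q\le Y+D\le k\bar Y+D$.

Thus (12) holds in all cases. □

We now drop assumption (5) and state the main result.

**Theorem 5.** *In the IPD with paid incentives of Definition 1, $\theta_t\to(1,1)$ from every initial state if and only if*

$$\frac{\alpha}{1-\gamma}(R-S)\ge1\qquad\text{and}\qquad\frac{\alpha\beta}{(1-\gamma)^2}<\lambda^*.$$

*More precisely:*

1. *Let $B\ge1$ and $\lambda<\lambda^*$. Then $\theta_t\to(1,1)$ from every initial state. If $A<1$ or $B>1$, then $\theta_t=(1,1)$ from some finite time on. If $B>1$, this time is bounded independently of the initial state.*
2. *Let $B\ge1$ and $\lambda\ge\lambda^*$. Then there is an orbit of period two on which $\theta_t$ alternates between $(1-p^*,1)$ and $(1,1-p^*)$. If $\lambda>\lambda^*$, it attracts all initial states in a neighborhood of itself.*
3. *Let $B<1$. Then no rest point is asymptotically stable, and every orbit satisfies*
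$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\Big(1-\frac{\theta^1_t+\theta^2_t}{2}\Big)\ \ge\ \frac{1-B}{1-k+1/\min\{c,d\}}\ >\ 0.$$

*Proof.* By Lemma 1 and continuity of the updates, it suffices to treat (2).

*a) Case 1: $B\ge1$ and $\lambda<\lambda^*$.* If $A<1$, then Lemma 4 excludes failing orbits, and (F3) gives permanent cooperation in finite time.

If $A\ge1$, then $f\ge1$ on $[0,1]$. Hence $m_i\le-y_i$, and $z_i$ is nonincreasing. If $z_i$ reaches zero, then $x_i=1$ from the next step on. Otherwise $\lambda\sum_{t\ge1}y_{i,t}\le M$. Either way, $x_{i,t}\to1$.

Now let $B>1$, with $A$ arbitrary. Then $m_{i,t}\to-e<0$, so both shortfalls eventually vanish. Every orbit therefore reaches the fixed state $x=(1,1)$, $z=(0,0)$. At this state, the arguments of all four projections lie strictly outside their intervals, so some open neighborhood $U$ of it is mapped to it in one step. The open sets $F^{-n}(U)$ cover the compact state space, and a finite subcover gives a uniform time bound.

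*b) Case 2: $B\ge1$ and $\lambda\ge\lambda^*$.* Since $\lambda^*$ is finite, (5) holds. With $H(p)=\lambda(kp-e)$, the hypothesis says

$$H(p^*)\ge B+(1-k)p^*>0. \tag{13}$$

For $p\in(0,1]$ near $p^*$, let $\xi(p)$ be the state

$$y=(p,0),\qquad z=\big(0,\min\{M,H(p)\}\big).$$

Let $\bar\xi(p)$ be the same state with the agents exchanged, and put

$$\varphi(p)=\min\{1,\ kp+d,\ kp-B+H(p)\}.$$

By (4) and (13), $\varphi(p^*)=p^*$. One step from $\xi(p^*)$ gives the following:

- The argument of the projection for $y_1'$ is $p^*-B$. It is negative, because either $p^*<1\le B$ or $p^*=1\le c<B$.
- $y_2'=\varphi(p^*)=p^*$.
- $z_1'=\min\{M,H(p^*)\}$.
- The argument of the projection for $z_2'$ is at most $H(p^*)-\lambda(p^*+e)$. It is negative, because $H(p^*)\le\lambda(1-A)p^*$.

Hence $F$ exchanges $\xi(p^*)$ and $\bar\xi(p^*)$, which gives the cycle.

The two strict inequalities persist nearby. So every state near $\xi(p^*)$ has $y_1'=z_2'=0$, and the following step gives $y_2''=z_1''=0$ and $z_2''=\min\{M,H(y_1'')\}$. After two steps, the state is therefore $\xi(p)$ for some $p$ near $p^*$. For such $p$, we have $F(\xi(p))=\bar\xi(\varphi(p))$, and likewise with the agents exchanged.

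If $\lambda>\lambda^*$, then (13) is strict, so $\varphi(p)=\min\{1,kp+d\}$ near $p^*$. This map is locally constant if $c>1$. If $c\le1$, it is a contraction because $0<k<1$. The cycle thus attracts a neighborhood.

*c) Case 3: $B<1$.* Here $k<1$. Put $\delta=\min\{c,d\}<1$, so that $f\le M-\delta$ on $[0,1]$. We claim that

$$m_{i,t}\le\frac{z_{i,t}-z_{i,t-1}}{\lambda}+\frac{y_{i,t+1}}{\delta}. \tag{14}$$

If $z_{i,t}<M$, this follows from $z_{i,t}\ge z_{i,t-1}+\lambda m_{i,t}$. If $z_{i,t}=M$, it follows from $z_{i,t}\ge z_{i,t-1}$, $y_{i,t+1}\ge\delta$ and $m_{i,t}\le1$.

Summing (14) over both agents gives

$$2(1-B)-(1-k)Y_t\le\frac{Z_t-Z_{t-1}}{\lambda}+\frac{Y_{t+1}}{\delta}.$$

Averaging over $t$ proves the stated bound, since $Y$ and $Z$ are bounded.

Now consider a rest point. If $x_i=0$, then $m_i<0$, which forces $z_i=0$ and then $x_i'>0$. So $x_i>0$ for both agents. This implies $z_i\le f(x_j)<M$, and hence $m_i\le0$. In particular, $x\ne(1,1)$. If $x_i<1$, then $z_i=f(x_j)\in(0,M)$, so the projections for $x_i$ and $z_i$ are inactive nearby.

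Suppose that $x_1,x_2<1$. Then $F$ is locally affine. Let $(u,v)$ be the deviation of $(x_1\pm x_2,\ z_1\pm z_2)$ from its value at the rest point. It obeys

$$u'=(1\pm k)u-v,\qquad v'=v+\lambda(1\mp k)u'.$$

These two linear maps have determinants $1+k$ and $1-k$. One of them therefore has an eigenvalue of modulus at least one, which excludes asymptotic stability.

Up to relabeling, the remaining case is $x_1=1>x_2$. If $m_1=0$, every $z_1\in[0,1]$ gives a rest point, so the rest point is not isolated. If $m_1<0$, then $z_1=0$, and the set $\{x_1=1,\ z_1=0\}$ is locally invariant. On this set, the deviation of $(x_2,z_2)$ obeys $u'=u-v$, $v'=v+\lambda u'$, which has determinant one. Both cases exclude asymptotic stability. □

The theorem shows exactly when the symmetry assumption of [3] can be deleted without adding a condition.

**Corollary 6.** *In the model of Definition 1:*

1. *Fix the payoffs and $\gamma$. Condition (1) guarantees convergence to cooperation for all learning rates and all initial states if and only if $R+P\le T+S$.*
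2. *Fix $\alpha,\beta,\gamma$. Condition (1) guarantees convergence to cooperation for all PD payoffs and all initial states if and only if $\alpha\beta\le(1-\gamma)^2$.*

*Proof.* If $R+P\le T+S$, then $k\le0$, so (1) gives $A\ge B\ge1$ and $\lambda^*=\infty$. If $R+P>T+S$, choose $\alpha$ with $B=1$. Then $kp^*>0=e$, so $\lambda^*$ is finite and a large $\beta$ produces the cycle.

For the second statement, assume (1). If $A\ge1$, then $\lambda^*=\infty$. If $A<1$, monotonicity of (9) gives

$$\lambda^*\ge\frac1{\rho(1)}=\frac{1+A}{1-A}>1.$$

Thus $\lambda\le1$ suffices. Conversely, for small $\varepsilon>0$, the payoffs $(T,R,P,S)=(1+2\varepsilon,\,1+\varepsilon,\,1,\,0)/a$ have $B>1$ and $c=1$. Their threshold $\lambda^*=(1+2\varepsilon)/(1-2\varepsilon)$ tends to $1$ as $\varepsilon\to0$. □

## IV. Numerical Results

The following values are exact evaluations of the formulas above, with $\gamma=0.99$.

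The main example of [3] has $(T,R,P,S)=(0,-1,-2,-3)$, so $R+P=T+S$. By Corollary 6, its condition $\alpha\ge0.005$ guarantees convergence to cooperation for every initial state and every $\beta$.

Now take $(T,R,P,S)=(6,5,4,0)$ and $\alpha=0.0025$. Then $A=1/2$, $B=5/4$, $p^*=1$ and $\lambda^*=3$. By [3], identically initialized agents converge to cooperation for every $\beta$. By Theorem 5, all initial states lead to cooperation exactly when $\beta<0.12$. The table shows $\theta_t$ for the initial state $\theta_0=(0,1)$, $\eta^1_{C,0}=0$, $\eta^2_{C,0}=6$, with no incentives for defection.

| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\beta=0.10$ | $(0,1)$ | $(1,0)$ | $(1/4,\,1)$ | $(1,\,29/32)$ | $(1,1)$ |
| $\beta=0.12$ | $(0,1)$ | $(1,0)$ | $(0,1)$ | $(1,0)$ | $(0,1)$ |

In the second row, the exploited agent always offers the maximum incentive while the exploiter withdraws its own, so the two exchange roles forever. Each earns $(T+S)/2=3$ per round on average. This is less than the payoff $P=4$ of mutual defection.

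## V. Summary and Further Work

We determined exactly when the learners of [3] reach cooperation from every initial state. The policy learning rate must satisfy (1), and the incentive learning rate must satisfy $\lambda<\lambda^*$. The second requirement is invisible from identical initial states. Given (1), any failure to converge implies that the explicit cycle of alternating exploitation exists for the same parameters. When (1) fails, defection has a positive long-run frequency, and no rest point of partial cooperation is asymptotically stable.

**Further Work.** Our proofs use that both agents share their payoffs and learning rates, and the corresponding threshold for heterogeneous agents remains open. Above $\lambda^*$, we have not determined the full basin of the cycle or whether further attractors exist. The uniform time bound in Theorem 5 comes from compactness, and an explicit bound would be useful.

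## References

[1] J. Z. Leibo, V. Zambaldi, M. Lanctot, J. Marecki, and T. Graepel, "Multi-agent reinforcement learning in sequential social dilemmas," in *AAMAS*, 2017, pp. 464–473.

[2] J. Yang, A. Li, M. Farajtabar, P. Sunehag, E. Hughes, and H. Zha, "Learning to incentivize other learning agents," in *NeurIPS*, 2020.

[3] X. Sun, F. R. Pieroth, K. Schmid, M. Wirsing, and L. Belzner, "On learning stable cooperation in the iterated Prisoner's Dilemma with paid incentives," in *IEEE 42nd International Conference on Distributed Computing Systems Workshops (ICDCSW)*, 2022, pp. 113–118.

[4] K. Schmid, L. Belzner, T. Gabor, and T. Phan, "Action markets in deep multi-agent reinforcement learning," in *ICANN*, 2018, pp. 240–249.

[5] A. Lupu and D. Precup, "Gifting in multi-agent reinforcement learning," in *AAMAS*, 2020, pp. 789–797.

[6] P. Altmann, T. Phan, M. Zorn, C. Linnhoff-Popien, and S. Koenig, "Dynamic incentivized cooperation under changing rewards," arXiv:2601.06382, 2026.

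[7] Y. Kolumbus, J. Y. Halpern, and É. Tardos, "Games with payments between learning agents," arXiv:2405.20880, 2024.

[8] J. P. LaSalle, *The Stability of Dynamical Systems*. SIAM, 1976.

[9] G. Karakostas, "Convergence of a difference equation via the full limiting sequences method," *Differential Equations and Dynamical Systems*, vol. 1, pp. 289–294, 1993.

[10] W. A. Coppel, "The solution of equations by iteration," *Proceedings of the Cambridge Philosophical Society*, vol. 51, pp. 41–43, 1955.
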